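# Access Restrictions in Place of Tolls for Multitype Mixed Autonomous Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When vehicle types differ in how much they congest a road, selfish routing can be arbitrarily worse than optimal routing, even under the best tolls that treat all types alike. The optimal tolls of Lazar and Pedarsani for parallel roads with affine latencies combine two instruments: one price per road, and prohibitive tolls that bar some types from some roads. We ask what the bans achieve without the prices. We prove that suitable bans induce a unique equilibrium which costs no more than optimally routing 5/4 times the demand. This holds for any number of vehicle types and any disparity between them. The factor 5/4 is best possible, and equals the classical factor for a single vehicle type. The worst-case ratio to the optimum at equal demand lies between 3/2 and 25/16 on parallel roads, and is at most 2 on arbitrary networks. For polynomial latencies of any degree above one, no constant guarantee exists.

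## I. INTRODUCTION

Vehicles with different driving technologies keep different headways, and these differences vary from road to road. Selfish users therefore cause two kinds of waste: they overload some roads, and they put the wrong vehicles on them. With affine latencies and a single vehicle type, only the first kind occurs, and it costs at most a factor of 4/3 [1]. With two types the loss is unbounded [2].

Lazar and Pedarsani [3] eliminate the loss on parallel roads. They prove that some optimal routing has an acyclic graph of road–type pairs. They then place a prohibitive toll on every pair outside this graph, and charge one common price to the types that remain on each road. They also show that common prices alone can leave the loss unbounded.

This suggests the opposite question: **how well can a planner do with the bans alone?** Truck bans and roads reserved for autonomous vehicles are instruments of this kind, and they need no payments. They are also coarse. All users of a type get the same permissions, and a type that is allowed on several roads will equalize its latency across them, whatever the harm to other types.

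The paper makes three contributions.

1. On any network with affine latencies, we show that bans bring every equilibrium within a factor of 2 of the optimum.
2. On parallel roads, we show that bans can make the equilibrium no more costly than the optimum for 5/4 times the demand. This is our main result.
3. We show that 5/4 cannot be lowered, that the ratio at equal demand can approach 3/2, and that constant guarantees fail for latencies of higher degree.

**Previous Work.** Comparing an equilibrium with the optimum for a larger demand goes back to Roughgarden and Tardos [1]. For a single type with affine latencies, the tight factor is 5/4; see Correa, Schulz and Stier-Moses [4].

For several types, the known bounds depend on the degree of asymmetry $\kappa$, the largest ratio between the congestion coefficients of two types on one road. Without control, the worst-case cost ratio lies between $\kappa$ and $4\kappa/3$ for $\kappa>3$ [2], [5], and the known demand factor for two types is $1+\kappa/4$ [2]. Undifferentiated tolls guarantee a ratio of $4\kappa^2/(3\kappa+1)$ [5], and cannot avoid linear growth in $\kappa$ [3]. The bounds of [6] for central routing of the autonomous vehicles also depend on the asymmetry. Differentiated tolls are optimal on general networks when latencies are affine [5], or when two types have the same asymmetry on every road [7]. Our Theorem 1 adapts the variational inequality argument of [5].

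Closing roads to all users is studied in [8], and the design of zones for autonomous vehicles in [9]. Our equilibrium notion is that of [10], where each type can use its own subnetwork but all types congest identically. We know of no earlier guarantee for mixed autonomy that leaves all users selfish, uses no payments, and is independent of $\kappa$.

## II. MODEL

We use the model of [3]. There are $n$ parallel roads and $m$ vehicle types, and type $j$ has nonatomic demand $\bar f^j>0$. Write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. A *routing* consists of flows $f_i^j\ge0$ with $\sum_i f_i^j=\bar f^j$ for each $j$. The total flow on road $i$, its latency, and the social cost are

$$x_i(f)=\sum_j f_i^j,\qquad \ell_i(f)=a_i^0+\sum_j a_i^jf_i^j,\qquad J(f)=\sum_i x_i(f)\ell_i(f).$$

**Assumption 1.** For all $i\in[n]$ and $j\in[m]$, we have $a_i^0\ge0$ and $a_i^j>0$.

Let $J^*(\theta)$ be the minimum social cost when every demand is multiplied by $\theta$. Scaling an optimal routing gives $J^*(\theta)\le\theta^2J^*(1)$ for $\theta\ge1$.

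**Definition 1.** An *access rule* is a set $A\subseteq[n]\times[m]$ such that $A_j=\{i:(i,j)\in A\}$ is nonempty for every type $j$.

**Definition 2.** A routing $f$ is an *equilibrium of $A$* if $f_i^j>0$ implies that $i\in A_j$ and that $\ell_i(f)\le\ell_{i'}(f)$ for all $i'\in A_j$.

An access rule is thus equivalent to a toll scheme in which each toll is zero or prohibitive.

We view an access rule as a bipartite graph on roads and types. The graph of a routing is $G(f)=\{(i,j):f_i^j>0\}$. We use one earlier result.

**Fact 1** ([3, Theorem 1]). *For any demands, some routing of minimum social cost has an acyclic graph.*

In Theorem 1 only, we allow an arbitrary directed network. There $i$ indexes links, and each type travels on paths from one origin to one destination. Vehicles with different endpoints count as different types. The set $A_j$ must contain a path for type $j$, and in equilibrium each type uses only its fastest allowed paths.

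## III. ACCESS RESTRICTIONS

This section contains two theorems. The first analyzes the simplest rule, which allows each type exactly where it appears in an optimal routing. The second obtains a sharp bound on parallel roads by pruning an acyclic graph.

**Theorem 1.** *On any network, let $f^*$ be an optimal routing. Every equilibrium $f$ of the access rule $G(f^*)$ satisfies $J(f)\le2J^*(1)$.*

*Proof.* Write $x_i,\ell_i$ for the values at $f$ and $x_i^*,\ell_i^*$ for those at $f^*$. For type $j$, give link $i$ the nonnegative length $\ell_i^*+a_i^jx_i^*$, its marginal social cost. By first-order optimality, every path that $j$ uses in $f^*$ is shortest. The length of each allowed link is therefore the difference between the distances of its endpoints from the origin of $j$. So all allowed paths of $j$ have the same length, and

$$0=\sum_{i,j}(\ell_i^*+a_i^jx_i^*)(f_i^j-f_i^{*j})=\sum_i\ell_i^*x_i+\sum_ix_i^*\ell_i-2J^*(1).$$

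Since $f^*$ uses only allowed paths, the equilibrium condition gives $J(f)\le\sum_ix_i^*\ell_i$. By the identity above, this is at most $2J^*(1)$. ∎

**Theorem 2.** *On parallel roads, let $h$ be a routing of $5/4$ times the demand such that $G(h)$ is acyclic. Then some access rule $A\subseteq G(h)$ has, at the original demand, a unique equilibrium $f$, and $J(f)\le J(h)$.*

Choosing $h$ by Fact 1 gives the main guarantee.

**Corollary 1.** *On parallel roads, some access rule has a unique equilibrium $f$, and*

$$J(f)\le J^*(5/4)\le\tfrac{25}{16}J^*(1).$$

To prove Theorem 2, we start with every type *frozen* at its flow in $h$ and *release* the types one at a time. A released type returns to its true demand, but is charged as though all its users were on the slowest road it uses. We show that a release never raises the least achievable total charge. The difficulty is that previously released types react to the new one. Acyclicity confines this interaction to a single road.

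We need three lemmas. The first bounds the reaction.

**Lemma 1.** *An acyclic access rule $A$ has a unique equilibrium. If the free-flow latency of one road $o$ changes by $\Delta$, the equilibrium latency of $o$ changes by an amount between $0$ and $\Delta$.*

*Proof.* Since $A$ is a forest, there are positive numbers $\mu_j,\gamma_i$ with $a_i^j=\mu_j/\gamma_i$ for all $(i,j)\in A$. The function $\sum_i\gamma_i\ell_i(f)^2$ has partial derivative $2\mu_j\ell_i(f)$ in $f_i^j$. Any minimizer among routings supported in $A$ is therefore an equilibrium.

Let $f$ and $\tilde f$ be equilibria before and after the change, with latencies $\ell_i$ and $\tilde\ell_i$. Their equilibrium conditions give $\sum_i(\tilde\ell_i-\ell_i)(\tilde f_i^j-f_i^j)\le0$ for each $j$. Multiplying by $\mu_j$ and summing,

$$\sum_i\gamma_i(\tilde\ell_i-\ell_i)^2\le\gamma_o\Delta(\tilde\ell_o-\ell_o).$$

This proves the second claim. When $\Delta=0$, it shows that all latencies agree. The edge weights $\mu_j(\tilde f_i^j-f_i^j)$ then sum to zero at every node of a forest, so they all vanish. ∎

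We now define the charge. Fix $h$ as in Theorem 2. Let $R$ be a set of released types and let $w\ge0$ be any flow of the other types. For a routing $f$ of the types in $R$, at their true demands and supported in $G(h)$, put

$$M_R(f,w)=\sum_{k\in R}\bar f^k\max_{i:f_i^k>0}\ell_i(f+w)+\sum_ix_i(w)\ell_i(f+w).$$

Let $V_R(w)=\inf_fM_R(f,w)$.

**Lemma 2.** *The function $V_R$ is continuous and nondecreasing. The infimum is attained by a routing in which each type of $R$ has the same latency on all the roads it uses.*

*Proof.* Monotonicity is clear. For an access rule $F\subseteq G(h)$ on the types in $R$, consider the linear program

$$\begin{aligned}\min_{f,L}\quad&\sum_{k\in R}\bar f^kL_k+\sum_ix_i(w)\ell_i(f+w)\\ \text{s.t.}\quad&f\text{ is a routing of }R\text{ supported in }F,\\&\ell_i(f+w)\le L_k\quad\text{for all }(i,k)\in F.\end{aligned}\tag{1}$$

Then $V_R(w)$ is the least of the values of these finitely many programs. After eliminating $L$, each value is the minimum of a jointly continuous function over a fixed compact set. Hence $V_R$ is continuous.

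The second claim follows from a standard count of tight constraints, as in [11]. Among the rules $F$ attaining $V_R(w)$, choose one with the fewest edges. The feasible set of (1) contains no line, so it has an optimal vertex. At this vertex every edge of $F$ carries positive flow, since otherwise that edge could be deleted. There are $|F|+|R|$ variables, $|R|$ demand equations and $|F|$ latency constraints. All the latency constraints must therefore be tight. ∎

The third lemma concerns a single type with unit demand, and is the core of the argument. In its application, $b_i$ is the latency of road $i$ before the type arrives, and $1-u_i$ is the delay that one unit of the type inflicts on frozen traffic there. The function $r$ is the latency of the one further road on which other types react.

**Lemma 3.** *Let $I$ be finite. For $i\in I$, let $a_i>0$, $0\le b_i<u_i\le1$ and $q_i(L)=(L-b_i)_+/a_i$. Say that $(Y_i)_{i\in I}$ fits under $L\ge0$ if $0\le Y_i\le q_i(L)$ for all $i$.*

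*(a) Suppose there is $\varepsilon>0$ such that*

$$\sum_iu_iY_i\le L-\varepsilon\tag{2}$$

*whenever $(Y_i)$ fits under $L$ and sums to $1$. Then $\sum_i(u_i-b_i)^2/a_i\le1$.*

*(b) In addition, let $a,y,t,p$ be positive, with $y<1$, $ay\le\min(t,1-t)$ and $p\le ay^2$. Let $r:[0,\infty)\to[0,\infty)$ be nondecreasing and $a$-Lipschitz, with $r(y)=t$. Suppose that*

$$\sum_iu_iY_i+tY+p+y\,(r(Y)-t)\le L\tag{3}$$

*whenever $(Y_i)$ fits under $L$, $Y=1-\sum_iY_i\ge0$, and either $Y=0$ or $r(Y)\le L$. Then $4p+\sum_i(u_i-b_i)^2/a_i\le1$.*

*Proof.* For $0\le K\le L\le1$, define the slack

$$s[K,L]=L-K-\sum_i\frac{u_i-b_i}{a_i}\,\bigl|[K,L]\cap[b_i,u_i]\bigr|,$$

where $|\cdot|$ denotes length. Slack is additive over adjacent intervals. We must show that $s[0,1]\ge0$ in (a) and $s[0,1]\ge4p$ in (b).

Put $H(K,L)=\sum_iq_i(L)(u_i-K)_+$. Then

$$s[K,L]\ge L-K-H(K,L).\tag{4}$$

To see this, consider an $i$ whose interval overlaps $[K,L]$. Shrinking $[K,L]$ to the overlap does not increase the $i$th term of $H$. Once $b_i\le K\le L\le u_i$, we have

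$$(L-b_i)(u_i-K)-(u_i-b_i)(L-K)=(K-b_i)(u_i-L)\ge0.$$

Say that a vector fitting under $L$ has *threshold* $K$ if $Y_i=q_i(L)$ when $u_i>K$ and $Y_i=0$ when $u_i<K$. For such a vector, $\sum_i(u_i-K)Y_i=H(K,L)$. Thus (2) and (3), whenever they apply, become

$$H(K,L)\le L-K-\varepsilon,\tag{5}$$

$$H(K,L)+Y(t-K)+p+y\,(r(Y)-t)\le L-K.\tag{6}$$

Every total in $(0,\sum_iq_i(L)]$ is attained by a vector with a threshold $K>0$: fill the coordinates in decreasing order of $u_i$. For $S\subseteq I$, write $q_S=\sum_{i\in S}q_i$.

*Step 1: $s[K,1]\ge0$ for every $K\in[0,1]$.* Let $S=\{i:u_i>K\}$. If $q_S(1)\le1$, then $H(K,1)\le1-K$, and (4) gives the claim. Otherwise choose $L<1$ with $q_S(L)=1$. By (5), $L\ge K+\varepsilon$ and $s[K,L]\ge0$. Repeat from $L$; the process ends after finitely many rounds. Taking $K=0$ proves (a).

*Step 2: $s[0,L]\ge0$ for every $L\in[0,1]$.* Let $S=\{i:b_i<L\}$, which we may assume is nonempty.

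If $q_S(L)<1$, choose $L'>L$ with $q_S(L')=1$. By (2), $\sum_{i\in S}u_iq_i(L')\le L'$. Since $q_i(L)\le(L/L')q_i(L')$, we get $H(0,L)\le L$, and (4) gives the claim.

If $q_S(L)\ge1$, take a vector fitting under $L$ with total $1$ and a threshold $K>0$. By (5), $K\le L-\varepsilon$ and $s[K,L]\ge0$. Repeat from $K$; this process also ends.

For (b), note that $p\le y\min(t,1-t)$. Let $\Gamma$ be the monotone curve in the $(Y,L)$ plane formed by the segment $\{0\}\times[0,r(0)]$ followed by the graph of $r$. At each point of $\Gamma$ we have $r(Y)\ge L$, and either $Y=0$ or $r(Y)=L$. For any $S$, the quantity $Y+q_S(L)$ is continuous and nondecreasing along $\Gamma$, starts at $0$, and is unbounded.

*Step 3: $s[t,1]\ge2p$.* Let $S=\{i:u_i>t\}$ and choose $(Y,L)\in\Gamma$ with $Y+q_S(L)=1$. By (6) with $K=t$,

$$H(t,L)+p\le(1-y)(L-t).\tag{7}$$

Hence $L>t$, and so $Y>y$.

Suppose first that $L>1$. Since $r(2y)\le t+ay\le1$, we have $Y>2y$. Thus $q_S(1)\le1-2y$ and $H(t,1)\le(1-2y)(1-t)$. By (4), $s[t,1]\ge2y(1-t)\ge2p$.

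Now suppose that $L\le1$. By (7), $s[t,L]\ge p+y(L-t)$, so it suffices to prove

$$s[L,1]\ge p-y(L-t).\tag{8}$$

Let $S'=\{i:u_i>L\}$, so that $q_{S'}(L)\le1-Y<1-y$. If $q_{S'}(1)\le1-y$, then (4) gives $s[L,1]\ge y(1-L)$. This implies (8), because $p\le y(1-t)$. Otherwise choose $L'\in(L,1)$ with $q_{S'}(L')=1-y$. Apply (6) at level $L'$, with threshold $L$ and with $y$ in place of $Y$. It gives $s[L,L']\ge p-y(L-t)$, and Step 1 then yields (8).

*Step 4: $s[0,t]\ge2p$.* Let $(Y',\Lambda)\in\Gamma$ satisfy $Y'\le y$, $\Lambda\le t$ and $\beta:=p-y(t-\Lambda)>0$. Then $\Lambda>0$, because $p\le yt$. We claim that some $K\in[0,\Lambda)$ satisfies

$$s[K,\Lambda]\ge\beta+Y'(\Lambda-K).\tag{9}$$

Let $S=\{i:b_i<\Lambda\}$. If $Y'+q_S(\Lambda)\ge1$, take a vector fitting under $\Lambda$ with total $1-Y'$ and a threshold $K>0$. Since $r(Y')\ge\Lambda$ and $t\ge\Lambda$, (6) gives

$$H(K,\Lambda)+\beta\le(1-Y')(\Lambda-K).$$

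Hence $K<\Lambda$ and (9) holds.

Otherwise, continue along $\Gamma$ to a point $(Y,L)$ with $Y+q_S(L)=1$. Then $Y\ge Y'$ and $L\ge\Lambda$, and (3) gives

$$\sum_{i\in S}u_iq_i(L)+tY+yL-(yt-p)\le L.\tag{10}$$

We have $tY\ge LY'$. This is clear if $L\le t$. If $L>t$, then $Y>y$ and $L\le t+a(Y-y)\le tY/y$, so $tY\ge Ly\ge LY'$. Multiply (10) by $\Lambda/L\le1$, and use $q_i(\Lambda)\le(\Lambda/L)q_i(L)$ and $yt-p\ge0$. The result is $H(0,\Lambda)+Y'\Lambda+\beta\le\Lambda$, which gives (9) with $K=0$. This proves the claim.

Applying the claim at $(y,t)$ gives $K<t$ with $s[K,t]\ge p+y(t-K)$. It remains to show that $s[0,K]\ge p-y(t-K)$. If the right side is nonpositive, this follows from Step 2. Otherwise, apply the claim at a point of $\Gamma$ of height $K$, and use Step 2 on the remaining interval.

Adding Steps 3 and 4 proves (b). ∎

*Proof of Theorem 2.* Root each component of $G(h)$ at a road, and number the types in nondecreasing order of distance from their roots. Each type has one parent road. Its other roads in $G(h)$, the child roads, are adjacent to no earlier type.

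Let $h^{>j}$ be the part of $h$ belonging to types $j+1,\dots,m$, and put $V_j=V_{[j]}(h^{>j})$. Then $V_0=J(h)$. By Lemma 2, $V_m=J(f)$ for a routing $f$ that is an equilibrium of $G(f)\subseteq G(h)$. By Lemma 1, it is the only equilibrium of that rule. It therefore suffices to prove $V_j\le V_{j-1}$ for each $j$.

*Step 1: the cost of frozen type $j$.* Put $R=[j-1]$ and $w=h^{>j}$. Let $o$ be the parent road of $j$, and put $a=a_o^j$. Let $w_Y$ be $w$ together with $Y$ units of type $j$ on $o$, and define

$$D(Y)=V_R(w_Y)-V_R(w).$$

For each child road $i$ of $j$, put

$$a_i=a_i^j,\qquad b_i=\ell_i(w),\qquad e_i=a_ix_i(w).$$

No type in $R$ can use a child road, so

$$B:=V_{j-1}-V_R(w)=D(h_o^j)+\sum_{i\text{ child}}\bigl((b_i+e_i)h_i^j+a_i(h_i^j)^2\bigr)\ge0.$$

Suppose for contradiction that $V_j>V_{j-1}$. Choose the unit of flow so that $\bar f^j=1$. Then choose the unit of latency so that, for some $\varepsilon>0$,

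$$B<1,\qquad V_j-V_R(w)=1+\varepsilon.$$

One unit of type $j$ placed entirely on $o$ is charged the same whether it is frozen or released. Hence $D(1)\ge1+\varepsilon$. Since $D$ is nondecreasing and $D(h_o^j)\le B<1$, we have $h_o^j<1$.

Put $u_i=1-e_i$, and let $I$ be the set of child roads with $b_i<u_i$. Put

$$p=\max_{0\le Y\le1}\,(Y-D(Y))\ge0.$$

The flows $h_i^j$ sum to $5/4$, so

$$\begin{aligned}\tfrac14<\tfrac54-B&=h_o^j-D(h_o^j)+\sum_{i\text{ child}}\bigl((u_i-b_i)h_i^j-a_i(h_i^j)^2\bigr)\\&\le p+\sum_{i\in I}\frac{(u_i-b_i)^2}{4a_i}.\end{aligned}\tag{11}$$

We will contradict (11) using Lemma 3.

*Step 2: releasing $j$ on its child roads.* Let $(Y_i)_{i\in I}$ fit under $L$ and sum to $1$. Give type $j$ these flows, and route $R$ so as to attain $V_R(w)$. Type $j$ is charged at most $L$, and the charge of frozen traffic rises by $\sum_ie_iY_i$. Thus $1+\varepsilon\le L+\sum_ie_iY_i$, which is (2). If $p=0$, Lemma 3(a) contradicts (11). From now on assume $p>0$.

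*Step 3: the reaction on the parent road.* Let $y$ attain the maximum defining $p$. Since $D(0)=0$ and $D(1)>1$, we have $0<y<1$. Let $f$ be the routing of $R$ given by Lemma 2 for $w_y$. Let $F=G(f)$, let $L_k$ be the latency of type $k$, and put $t=\ell_o(f+w_y)$.

Consider (1) with $w_Y$ in place of $w$. Treat $Y\in[0,1]$ as an additional variable, and subtract $Y$ from the objective. The new objective is at least $V_R(w)-p$ everywhere on the feasible set, with equality at $(f,(L_k),y)$. The constraints are linear in all the variables, so the Karush–Kuhn–Tucker conditions hold at this point. The bounds on $Y$ and the nonnegativity constraints on the edges of $F$ are inactive.

Let $g_i^k\ge0$ be the multipliers of the latency constraints, with $g_i^k=0$ outside $F$. Put $X_i=x_i(w_y)+\sum_kg_i^k$ for every road $i$. Stationarity in $L_k$, $f_i^k$ and $Y$ gives, for some numbers $\nu_k$,

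$$\sum_ig_i^k=\bar f^k,\qquad a_i^kX_i=\nu_k\ \text{ for }(i,k)\in F,\qquad aX_o=1-t.\tag{12}$$

Since $X_o\ge y$ and $t\ge ay$, we obtain $ay\le\min(t,1-t)$.

For $Y\ge0$, let $f^Y$ be the equilibrium of $F$ when the flow $w_Y$ is held fixed and absorbed into the free-flow latencies. Put $\ell_i^Y=\ell_i(f^Y+w_Y)$ and $r(Y)=\ell_o^Y$. By Lemma 1, $r$ is nondecreasing and $a$-Lipschitz. Also $f^y=f$, so $r(y)=t$.

In $f^Y$, each type $k\in R$ uses only the fastest roads of $F_k$. Its charge is therefore at most $\sum_ig_i^k\ell_i^Y$. Hence

$$M_R(f^Y,w_Y)\le\sum_iX_i\ell_i^Y+(Y-y)r(Y),$$

with equality at $Y=y$. By (12) and conservation of each type's demand,

$$\sum_iX_i(\ell_i^Y-\ell_i^y)=(1-t)(Y-y).$$

Combining these with $M_R(f,w_y)=V_R(w)+y-p$, we get

$$M_R(f^Y,w_Y)-V_R(w)\le y-p+(Y-y)\bigl(1-t+r(Y)\bigr).\tag{13}$$

At $Y=0$ the left side is nonnegative. It follows that $p\le y(t-r(0))\le ay^2$.

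*Step 4: releasing $j$ on its parent and child roads.* Let $(Y_i)$, $Y$ and $L$ be as in (3). Give type $j$ flow $Y$ on $o$ and flow $Y_i$ on each $i\in I$, and route $R$ by $f^Y$. Compared with $M_R(f^Y,w_Y)$, the charge $Yr(Y)$ of type $j$ is replaced by a charge of at most $L$. Frozen traffic pays an additional $\sum_ie_iY_i$. Therefore

$$\begin{aligned}1+\varepsilon&\le M_R(f^Y,w_Y)-V_R(w)-Yr(Y)+L+\sum_{i\in I}e_iY_i\\&\le1+L-\sum_{i\in I}u_iY_i-tY-p-y\,(r(Y)-t),\end{aligned}$$

where the second line uses (13) and $\sum_iY_i=1-Y$. This proves (3). All hypotheses of Lemma 3(b) now hold, and its conclusion contradicts (11). ∎

## IV. LIMITS OF ACCESS RESTRICTIONS

Four examples show how far the results can be improved. We use repeatedly that, at an equilibrium of any access rule, all users of one type have the same latency.

**The factor 5/4 is optimal.** This already follows from Pigou's example (see [1]). Take one type with unit demand, and two roads with $\ell_1=f_1^1$ and $\ell_2=1+\delta f_2^1$. Every access rule has equilibrium cost at least $1$. For $1\le\theta<5/4$, sending flow $1/2$ on road 1 gives $J^*(\theta)\le\theta-1/4+\delta$. This is less than $1$ when $\delta$ is small.

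**The ratio at equal demand can approach 3/2.** Corollary 1 recovers the single-type demand factor. The single-type cost ratio $4/3$, however, cannot be recovered. Let $N$ be large. Take two types with demands $1$ and $1/N$, and three roads with

$$\ell_1=\tfrac1Nf_1^1+Nf_1^2,\qquad\ell_2=f_2^1+N^3f_2^2,\qquad\ell_3=N^2(f_3^1+f_3^2).$$

Send two thirds of each type on road 1, the rest of type 1 on road 2, and the rest of type 2 on road 3. The cost is $\frac49(1+1/N)^2+\frac29$, which tends to $2/3$.

Now consider an equilibrium of any access rule. If $L_1$ and $L_2$ are the latencies of the two types, its cost is $L_1+L_2/N$.

- If type 1 does not use road 1, then $1\le L_1(1+N^{-2})$.
- If type 2 does not use road 1, then $1/N\le L_2(N^{-3}+N^{-2})$, so $L_2/N\ge N/(N+1)$.
- If both use road 1, then $L_1=L_2=\ell_1\le2$. Type 2 then has at most $4/N^2$ flow on the other roads, so $L_1\ge1-4/N$.

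In every case the cost is at least $1-4/N$. The worst-case ratio on parallel roads is thus at least $3/2$.

**Pruning is necessary.** The rule of Theorem 1 can lose a factor approaching $2$, even on two roads. Keep the demands $1$ and $1/N$, fix $c\in(1,2)$, and let

$$\ell_1=\tfrac1Nf_1^1+cNf_1^2,\qquad\ell_2=N^2(f_2^1+f_2^2).$$

Sending a fraction $c/2$ of type 2 on road 2, and everything else on road 1, costs $c-c^2/4+O(1/N)$. This is less than $1$ for large $N$. Placing either type entirely on road 2 costs at least $1$. Every optimal routing therefore has both types on road 1.

At an equilibrium of the resulting rule, road 2 carries only $O(N^{-2})$ flow, since $\ell_1\le c+1/N$. The equilibrium cost tends to $c$, which can be arbitrarily close to $2$.

**Higher-degree latencies.** Fix $\sigma>1$ and let $\ell_i=(\sum_ja_i^jf_i^j)^\sigma$. Take $n$ roads, $n+1$ types and a small $\delta>0$. Type $j\le n$ has demand $2^{-j\sigma}$, with $a_j^j=\delta$ and $a_i^j=1/\delta$ for $i\ne j$. Type $n+1$ has demand $\delta$, with $a_i^{n+1}=n2^i/\delta$.

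Place each type $j\le n$ on road $j$, and spread type $n+1$ evenly. The cost tends to $n$ as $\delta\to0$.

At an equilibrium of any access rule, let $v^\sigma$ be the latency of type $n+1$, and let $i$ be the smallest index of a road it uses. Its flow on each road $i'\ge i$ is at most $\delta v2^{-i'}/n$. Summing gives $v\ge n2^{i-1}$. If type $i$ uses road $i$, its cost is at least $(n/2)^\sigma$. If not, it places at least $2^{-i\sigma}/n$ flow on a road where its coefficient is $1/\delta$, and its cost tends to infinity as $\delta\to0$.

The worst-case ratio is therefore at least $n^{\sigma-1}/2^\sigma$. Multiplying the demand by $\theta$ multiplies the optimum by $\theta^{\sigma+1}$, so no constant demand factor suffices either.

## V. NUMERICAL EXAMPLE

We revisit the example of [3]. It has demands $(3,2,3)$ and latencies

$$\begin{aligned}\ell_1&=1+3f_1^1+f_1^2+f_1^3,\\ \ell_2&=2+f_2^1+4f_2^2+2f_2^3,\\ \ell_3&=1+2f_3^1+f_3^2+3f_3^3.\end{aligned}$$

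Without control, placing type $j$ on road $j$ is an equilibrium of cost $80$. The optimal routing reported in [3] places type 3 on road 1 and type 2 on road 3, and splits type 1 between roads 2 and 3. On this graph, with $z=f_3^1$, the social cost is $33-z+3z^2$.

If type 1 may use both roads without paying, it equalizes their latencies $5-z$ and $3+2z$, so $z=2/3$. Banning it from road 3 is better, although the optimum uses that road.

| Control | $z$ | Social cost |
|---|---|---|
| None (equilibrium above) | – | 80 |
| Bans outside the optimal graph | 2/3 | 33.67 |
| The same, with type 1 also banned from road 3 | 0 | 33 |
| Bans and prices, as in [3] | 1/6 | 32.92 |

## VI. CONCLUSION

On parallel roads with affine latencies, the two instruments in the tolling scheme of [3] differ sharply in strength. Common prices alone can leave an unbounded loss. Bans alone restore the tight demand factor $5/4$ of a single vehicle type, for any number of types.

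We have not determined the exact worst-case ratio at equal demand. It lies in $[3/2,25/16]$ on parallel roads and in $[3/2,2]$ on general networks. It also remains open whether the factor $5/4$ holds beyond parallel roads, where the forest structure used in our proof is unavailable.

## REFERENCES

[1] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, 2002.

[2] D. A. Lazar, S. Coogan, and R. Pedarsani, "Routing for traffic networks with mixed autonomy," arXiv:1809.01283, 2018.

[3] D. A. Lazar and R. Pedarsani, "Optimal tolling for multitype mixed autonomous traffic networks," arXiv:2009.00198, 2020.

[4] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games and Economic Behavior*, 2008.

[5] D. A. Lazar and R. Pedarsani, "The role of differentiation in tolling of traffic networks with mixed autonomy," arXiv:2103.13553, 2021.

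[6] M. Kolarich and N. Mehr, "Stackelberg routing of autonomous cars in mixed-autonomy traffic networks," arXiv:2204.10457, 2022.

[7] N. Mehr and R. Horowitz, "Pricing traffic networks with mixed vehicle autonomy," in *American Control Conference*, 2019.

[8] T. Roughgarden, "On the severity of Braess's paradox: Designing networks for selfish users is hard," *Journal of Computer and System Sciences*, 2006.

[9] Z. Chen, F. He, Y. Yin, and Y. Du, "Optimal design of autonomous vehicle zones in transportation networks," *Transportation Research Part B*, 2017.

[10] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Operations Research*, 2018.

[11] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming*, 1990.
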